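\documentclass{amsart}
\usepackage{amssymb,enumerate,hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Id}{\mathit{Id}}
\newcommand{\Assoc}{\mathit{Assoc}}

\begin{document}

\title{Idle Gates in Resolution Proofs of Associativity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Wang showed that resolution can replace Extended Frege as the verifier of an implicit proof, by padding a circuit with idle gates. We ask how far this extends to identities such as associativity, in which no copy of the circuit receives all the variables.

Integer adders and multipliers with polynomial size Extended Frege correctness proofs can be padded so that every fixed identity of $(\mathbb{N},+,\times)$ has polynomial size tree-like resolution proofs. For such multipliers modulo $2^n$ we obtain polynomial size dag-like proofs of associativity. Thus Liew's exponential lower bound for associativity does not extend to all multipliers.

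On the other hand, let $G$ be a nontrivial finite group with no nontrivial representation of dimension below $D$. For every circuit that multiplies in $G$, of any size, tree-like resolution proofs of associativity have size $\Omega(D^{1/16})$. Consequently one fixed identity needs tree-like size $|\F|^{\Omega(1)}$ over finite fields $\F$, however the field operations are implemented. For dag-like resolution we prove only a conditional lower bound, for an artificial operation.
\end{abstract}

\maketitle

\section{Introduction}

The difficulty of proving a statement about a function depends on the circuit chosen to compute it. This matters for the implicit proofs of Kraj\'{\i}\v{c}ek \cite{Kra04}, where the prover supplies both a circuit describing a long proof and a short proof that the circuit is correct. Wang \cite[Theorem 5.2]{Wang} showed that the short proof can always be moved from Extended Frege to resolution, and he proved the same for circuits solving $NP$ search problems \cite[Lemma 3.7]{Wang}. His method is to store the extension variables in the circuit as \emph{idle gates}, which have no effect on the output. Pudl\'ak and Thapen \cite[Lemma 3.1]{PT} use the same method for narrow implicit proofs.

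The method needs a copy of the circuit that receives all the free variables of the statement, since the extension variables may depend on all of them. Associativity is a basic statement with no such copy. The equation $(xy)z=x(yz)$ involves four copies of a multiplier, with inputs $(x,y)$, $(xy,z)$, $(y,z)$ and $(x,yz)$. An idle gate can compute any function of one of these pairs, but it cannot combine two of them.

For the usual multipliers a good deal is known. Beame and Liew \cite{BL} gave polynomial size resolution proofs of ring identities of degree two for array multipliers, and left associativity open. Liew \cite{Liew} recently proved that associativity of $n$-bit multiplication, exact or truncated, requires resolution size $2^{\Omega((n/\log n)^{1/4})}$. His theorem covers the multipliers that he calls strip-local, which include the array and Wallace tree multipliers. To our knowledge no multiplier was known to have short resolution proofs of associativity. Nor do we know of an earlier unconditional superpolynomial bound for a fixed identity that holds for all implementations of its operations, even in tree-like resolution.

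We give results of both kinds. In Theorem \ref{t_int} we pad any provably correct integer adder and multiplier so that every fixed identity of $(\mathbb{N},+,\times)$ has polynomial size tree-like resolution proofs. In Theorem \ref{t_trunc} we obtain polynomial size dag-like proofs of associativity modulo $2^n$. So Wang's collapse reaches the very statement that Liew proved hard.

In Theorem \ref{t_group} we show that for tree-like resolution this cannot be extended to quasirandom groups. The bound is unconditional and allows any encoding of the elements and any number of idle gates. It gives an exponential bound for associativity of every circuit for matrix multiplication over $\F_2$. It also gives a single identity whose optimal tree-like proof size is polynomial in the word length over the integers and exponential in it over finite fields (Corollary \ref{c_field}). We do not know whether these two bounds hold for dag-like resolution. There we show only that, if RSA is secure, some provably associative operation has no circuits with short proofs (Proposition \ref{p_dag}).

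The upper bounds rest on the classical idea of checking arithmetic by residues, which is also used in algebraic circuit verification \cite{HKC}. The lower bound concerns a four player version of the Karchmer--Wigderson game \cite{KW}. We replace the sparse sets held by the players with functions of bounded $L^2$ norm, using a duality argument modelled on the proofs of the dense model theorem in \cite{Gow10,RTTV}.

Section \ref{s_pre} fixes the encoding of identities and Section \ref{s_hide} gives a tree-like form of Wang's construction. Section \ref{s_int} contains the upper bounds, Section \ref{s_group} the unconditional lower bound and Section \ref{s_gen} the conditional one.

\section{Preliminaries}
\label{s_pre}

We write $R$, $R^*$ and $ER$ for resolution, tree-like resolution and Extended Resolution, all with weakening. The last is p-equivalent to Extended Frege. The size of an $R$-refutation is its number of clauses. For an $ER$-refutation $\pi$ we write $|\pi|$ for its number of symbols.

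As in \cite{Wang}, a circuit is a set of clauses. Each gate is a variable, defined as a function of at most three earlier variables or constants by clauses that mention only the gate and its predecessors. The outputs are distinct gates. An \emph{expansion} of a circuit $C$ is a circuit $C'\supseteq C$ with the same inputs and outputs.

\begin{defi}
Let $s$ and $t$ be terms built from variables and binary operations, neither of them a single variable, and suppose that circuits for the operations are given. The set of clauses $\Id(s=t)$ is formed as follows. Each variable of the identity gets a \emph{block} of propositional variables. Each occurrence of an operation gets a copy of its circuit with fresh gates, which we term a \emph{call}. The inputs of a call are the blocks of its two arguments, and its outputs form a new block. If $p$ and $q$ are the blocks of $s$ and $t$, we add the \emph{miter}: the clauses of $e_i\equiv p_i\oplus q_i$ for each $i$, and the long clause $\bigvee_i e_i$.

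We write $\Assoc(M)$ for $\Id((xy)z=x(yz))$ formed with the circuit $M$. Its calls are numbered
\[
1:\ u=xy,\qquad 2:\ p=uz,\qquad 3:\ v=yz,\qquad 4:\ q=xv.
\]
\end{defi}

Over $\mathbb{N}$ we use adders and multipliers with two $w$-bit inputs and with $w+1$ and $2w$ outputs respectively. The variables of the identity have $n$ bits. In each call, and in the miter, the shorter block is extended by the constant $0$. For associativity this is the formula studied in \cite{Liew}.

\begin{defi}
Let $\Phi$ be a set of clauses and $\rho$ a partial assignment. The \emph{cost} of $\rho$ in $\Phi$ is the least number of leaves of a decision tree in which, at every leaf, $\rho$ and the answers on the path together falsify a clause of $\Phi$.
\end{defi}

We use the standard correspondence between decision trees and $R^*$. If $\Phi$ has an $R^*$-refutation of size $S$, then the empty assignment has cost at most $S$. Conversely, if the assignment falsifying a clause $L$ has cost $S$, then $L$ has an $R^*$-derivation of size $O(S)$. Bounds on cost survive adding clauses and substituting variables or constants for variables.

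For a family of circuits $C$, we say that a clause $L$ in the variables of $C$ is \emph{provable} if $C\cup\{\overline{l}: l\in L\}$ has a polynomial size $ER$-refutation. Adders or multipliers are \emph{provably correct} if they have polynomial size and there are polynomial size $ER$-proofs that they agree with the schoolbook circuits.

We obtain provable clauses from Cook's theorem \cite{Cook}, see also \cite{Kra95}: the propositional translations of a theorem of $PV$ have polynomial size $ER$-proofs. The theory $PV$ proves the ring laws, division with remainder and the laws of modular exponentiation for binary numbers. It also proves the correctness of carry-save and carry-lookahead addition, which are available already in Frege systems \cite{Buss}. In particular, array and Wallace tree multipliers are provably correct.

\section{Hiding Proofs in a Circuit}
\label{s_hide}

The first lemma combines Wang's construction with the standard device of naming the lines of a proof to make it tree-like.

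\begin{lem}
\label{l_hide}
Let $C$ be a circuit, $L$ a clause in its variables and $\pi$ an $ER$-refutation of $C\cup\{\overline{l}: l\in L\}$. Then $C$ has an expansion with $O(|\pi|)$ new gates in which the assignment falsifying $L$ has cost $O(|\pi|^2)$.
\end{lem}
\begin{proof}
Add the extension variables of $\pi$ to $C$. For each line $L_j$ of $\pi$, add a chain of binary disjunctions whose last member $d_j$ computes $L_j$. For the empty clause $d_j$ is the constant $0$.

The tree queries $d_1,d_2,\dots$ until it finds the first $j$ with $d_j=0$. It then queries the gates and literals along the chain of $d_j$, from the last to the first. Any answer $1$ falsifies a clause of the chain, so only one branch continues, and on it all literals of $L_j$ are false. Hence $L_j$ is not one of the unit clauses $\overline{l}$ with $l\in L$. If it is another initial clause, we are done.

Otherwise query the resolved variable, if there is one. Now all literals of some premise $L_i$ are false, although $d_i=1$. Querying along the chain of $d_i$ finds a falsified clause. Each $j$ accounts for $O(|\pi|)$ leaves.
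\end{proof}

By taking a union of expansions we may apply the lemma to polynomially many provable clauses at once. The second lemma moves information between calls. It is the tree-like counterpart of \cite[Lemma 3.5]{Wang}, and its proof is the protocol of \cite{KW}.

\begin{lem}
\label{l_copy}
Suppose that $\Phi$ contains two copies of a circuit of fan-in two and depth $d$. Let $c\geq1$, and suppose that every assignment giving different values to two corresponding inputs has cost at most $c$. Then every assignment giving different values to two corresponding gates has cost at most $16^d c$.
\end{lem}
\begin{proof}
Query the at most four predecessors of the two gates. If corresponding predecessors agree, a clause defining one of the gates is falsified. Otherwise continue from a pair that disagrees.
\end{proof}

If the copies have the same inputs, the hypothesis is vacuous and we take $c=1$.

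\section{Strength of Idle Gates}
\label{s_int}

No call can store a proof of a whole identity. We shall instead let each call store proofs that it respects certain homomorphisms, and that their values determine its output. The calls then need to compare only a few bits at a time.

\begin{thm}
\label{t_int}
Fix provably correct adders and multipliers over $\mathbb{N}$. For every $N\geq 2$, those with at most $N$ outputs have expansions of size $N^{O(1)}$ with the following property. Let $s=t$ be an identity valid in $(\mathbb{N},+,\times)$, with $m$ variables and $k$ occurrences of operations, and suppose that no block of $\Id(s=t)$ has more than $N$ bits. Then $\Id(s=t)$, formed with these expansions, has an $R^*$-refutation of size $k\cdot N^{O(m)}$.
\end{thm}
\begin{proof}
We first describe a subcircuit. Given constants $c_1,\dots,c_h<Q$, where $h$ and the length of $Q$ are $N^{O(1)}$, the map
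\begin{equation}
\label{e_sum}
(b_1,\dots,b_h)\in\{0,1\}^h\ \longmapsto\ \Big(\sum_i b_ic_i\Big)\bmod Q
\end{equation}
has a circuit of fan-in two, size $N^{O(1)}$ and depth $O(\log N)$. The circuit forms the sum by carry-save addition, compares it with $0,Q,\dots,hQ$ in parallel, and subtracts the largest multiple that does not exceed it. Its correctness is provable in $PV$, with the constants as parameters.

Let $r$ range over the first $N$ primes, so that $r\leq N^2$, and let $P\geq 2^N$ be their product. By the Chinese remainder theorem there are constants $\varepsilon_r$ with
\begin{equation}
\label{e_crt}
r\varepsilon_r\equiv 0 \pmod P,\qquad \sum_r\varepsilon_r\equiv 1\pmod P.
\end{equation}
Consider a given circuit with inputs $a,b$ and output $o=a\circ b$, where $\circ$ is $+$ or $\times$. Extend these three blocks by zeros to $N$ bits. For each $r$, add three copies of one circuit of the form \eqref{e_sum} that computes the residue modulo $r$ in $\lceil\log_2 r\rceil$ bits. Denote their outputs by $[a]_r$, $[b]_r$ and $[o]_r$. Add one more circuit of the form \eqref{e_sum}, which reads the bits of all the $[o]_r$ and computes
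\[
\hat o=\Big(\sum_r\varepsilon_r[o]_r\Big)\bmod P.
\]
The following statements are expressed by $N^{O(1)}$ clauses, since each concerns $O(\log N)$ variables:
\begin{enumerate}[(i)]
\item for each $r$, we have $[a]_r,[b]_r<r$ and $[o]_r=([a]_r\circ[b]_r)\bmod r$;
\item for each $i<N$, we have $\hat o_i=o_i$.
\end{enumerate}
These clauses are provable. Statement (i) follows from the correctness of the given circuit and division with remainder. For (ii), $PV$ derives from \eqref{e_crt} that
\[
\sum_r\varepsilon_r[o]_r=\sum_r\varepsilon_r\big(o-r\lfloor o/r\rfloor\big)\equiv o\pmod P,
\]
and we have $o<2^N\leq P$. The hypotheses on the constants contain no variables, so $ER$ verifies them by evaluation. Applying Lemma \ref{l_hide} to all these clauses gives the expansions. They do not depend on the identity.

We now work in $\Id(s=t)$. Call an assignment \emph{cheap} if it violates (i) or (ii) in some call, or if it gives different values to two copies of the residue of one block modulo one prime. By Lemmas \ref{l_hide} and \ref{l_copy}, cheap assignments have cost $N^{O(1)}$.

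We claim that an assignment giving different values to corresponding bits of $[p]_r$ and $[q]_r$ has cost at most $c=(2r)^m kN^{O(1)}$. For each variable of the identity, query one copy of its residue modulo $r$. There are at most $(2r)^m$ outcomes. Then visit the calls from the innermost outwards, and query the three residues modulo $r$ in each. A visit has $N^{O(1)}$ outcomes. Residues for both arguments have been obtained earlier, so all outcomes but at most one are cheap. A branch that never became cheap would evaluate $s$ and $t$ correctly in $\mathbb{Z}/r\mathbb{Z}$ and obtain different values. There is no such branch, because the identity holds in $\mathbb{Z}/r\mathbb{Z}$. This proves the claim.

Apply Lemma \ref{l_copy} to the circuits computing $\hat p$ and $\hat q$. By the claim, an assignment with $\hat p_i\neq\hat q_i$ has cost $kN^{O(m)}$. Finally, starting from the empty assignment, query $e_0,e_1,\dots$ until some $e_i=1$; if there is none, the long clause is falsified. Query $p_i,q_i,\hat p_i,\hat q_i$. Either a miter clause is falsified, or (ii) is violated, or $\hat p_i\neq\hat q_i$. The total cost is $kN^{O(m)}$.
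\end{proof}

\begin{cor}
The array and Wallace tree multipliers have polynomial size expansions for which associativity of $n$-bit multiplication has $R^*$-refutations of size $n^{O(1)}$.
\end{cor}
\begin{proof}
Use Theorem \ref{t_int} with $N=4n$. To get one circuit for each input length $w$, take the union of the expansions for $N=2w$ and $N=4w$.
\end{proof}

Truncation to $n$ bits does not respect residues modulo odd primes. For truncated multiplication we use logarithms instead.

\begin{thm}
\label{t_trunc}
Provably correct circuits for multiplication modulo $2^n$ have polynomial size expansions $M$ such that $\Assoc(M)$ has an $R$-refutation of size $n^{O(1)}$.
\end{thm}
\begin{proof}
Every $a$ has a unique representation
\[
a\equiv 2^{\nu}(-1)^{\sigma}5^{\kappa}\pmod{2^n}
\]
with $0\leq\nu\leq n$, $\sigma\in\{0,1\}$ and $0\leq\kappa<2^{\max(0,n-\nu-2)}$, where $\sigma=0$ if $\nu>n-2$. We recall the argument, to see that it takes place in $PV$. Squaring repeatedly gives $5^{2^j}\equiv1+2^{j+2}\pmod{2^{j+3}}$, by induction on $j\leq n$. Hence multiplying an odd number by $5^{2^j}$ flips bit $j+2$ and preserves the lower bits. Now $\nu$ is the number of trailing zeros of $a$, and $\sigma$ is read from the odd part modulo $4$. The bits of $\kappa$ are then forced one at a time from the lowest, and bits in positions $j\geq n-\nu-2$ have no effect. This proves existence and uniqueness, and gives a polynomial time algorithm.

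Let the given circuit have inputs $a,b$ and output $o$. Add three copies of a circuit computing $(\nu,\sigma,\kappa)$, one for each block. Add the carries $\gamma_0=0,\gamma_1,\dots,\gamma_n$ of the addition $\kappa(a)+\kappa(b)$. Add also a circuit computing a number $\hat o$ from the representation of $o$ by the displayed formula. By uniqueness and the law $5^{\kappa+\kappa'}\equiv5^\kappa5^{\kappa'}$, the clauses expressing the following statements are provable.
\begin{enumerate}[(i)]
\item $\nu(o)=\min(n,\nu(a)+\nu(b))$.
\item If $\nu(o)\leq n-2$ then $\sigma(o)=\sigma(a)\oplus\sigma(b)$, and otherwise $\sigma(o)=0$.
\item For each $j<n$: if $j<n-\nu(o)-2$ then $\kappa_j(o)+2\gamma_{j+1}=\kappa_j(a)+\kappa_j(b)+\gamma_j$, and otherwise $\kappa_j(o)=0$.
\item For each $i<n$: $\hat o_i=o_i$.
\end{enumerate}
Each statement concerns $O(\log n)$ variables. Let $M$ be the expansion given by Lemma \ref{l_hide}, so that all these clauses have short derivations in each call.

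If a statement follows from clauses already derived, and together they involve $O(\log n)$ variables, then its clauses have polynomial size $R$-derivations. Every step below is of this kind.

First derive, gate by gate, that the two copies of the representation of each of $x,y,z,u,v$ agree. From (i) derive
\[
\nu(p)=\nu(q)=\min(n,\nu(x)+\nu(y)+\nu(z))\geq\max(\nu(u),\nu(v)).
\]
Then (ii) gives $\sigma(p)=\sigma(q)$. Write $\gamma^i$ for the carries in call $i$, and let $I_j$ be the statement
\[
j\leq n-\nu(p)-2\ \longrightarrow\ \gamma^1_j+\gamma^2_j=\gamma^3_j+\gamma^4_j.
\]
The statement $I_0$ is trivial. If $j<n-\nu(p)-2$, then (iii) gives
\begin{align*}
\kappa_j(p)+2(\gamma^1_{j+1}+\gamma^2_{j+1})&=\kappa_j(x)+\kappa_j(y)+\kappa_j(z)+\gamma^1_j+\gamma^2_j,\\
\kappa_j(q)+2(\gamma^3_{j+1}+\gamma^4_{j+1})&=\kappa_j(x)+\kappa_j(y)+\kappa_j(z)+\gamma^3_j+\gamma^4_j.
\end{align*}
Otherwise $\kappa_j(p)=\kappa_j(q)=0$ and $I_{j+1}$ is vacuous. So from $I_j$ we derive both $\kappa_j(p)=\kappa_j(q)$ and $I_{j+1}$.

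We have now derived that the representations of $p$ and $q$ agree. Gate by gate we get $\hat p_i=\hat q_i$, and then $p_i=q_i$ by (iv). This yields every $\overline{e_i}$, and the long clause resolves to the empty clause.
\end{proof}

\section{A Lower Bound for All Circuits}
\label{s_group}

In this section $G$ is a nontrivial finite group whose nontrivial complex representations all have dimension at least $D$. Fix $g\in G$ with $g\neq1$ and put
\begin{align*}
E_1&=\{(x,y,u): u=xy\}, & E_2&=\{(u,z,q): q=uzg\},\\
E_3&=\{(y,z,v): v=yz\}, & E_4&=\{(x,v,q): q=xv\}.
\end{align*}
We think of player $i$ as holding a triple from $E_i$. Each of the six names $x,y,z,u,v,q$ belongs to two players, and any two players share exactly one name. By associativity some two players must disagree about their shared name. Their task is to exhibit a disagreement.

\begin{defi}
A \emph{box} is a tuple $B=(B_1,\dots,B_4)$ with $B_i\subseteq E_i$. It is \emph{separated} if there are players $i\neq j$ and a set $X\subseteq G$ such that their shared name takes a value in $X$ in every triple of $B_i$, and a value outside $X$ in every triple of $B_j$. In particular, a box with an empty component is separated.

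A \emph{protocol} is a binary tree of boxes with root $(E_1,\dots,E_4)$ and separated leaves, in which the children of a box arise by partitioning one component into two sets.
\end{defi}

We shall assign to each box a weight that is about $1$ at the root, about $0$ at the leaves, and almost additive. The number of consistent quadruples in a box is useless for this purpose, since it is always zero. We therefore count them after smoothing the components.

All functions below are real valued. Inner products and norms on $G$ and $G^3$ refer to the uniform probability measure. For $F:G^3\to\mathbb{R}$ let
\[
\|F\|_{\op}=\max\{\langle F,f_1\otimes f_2\otimes f_3\rangle:\ \|f_1\|_2,\|f_2\|_2,\|f_3\|_2\leq1\}.
\]
For $A\subseteq E_i$ let $\mu_A=|G|\cdot1_A$, and write $\mu=\mu_{E_i}$. Thus $\langle\mu,\psi\rangle$ is the average of $\psi$ over $E_i$.

The mixing theorem for quasirandom groups, due to Gowers \cite{Gow08} and in this form to Babai, Nikolov and Pyber \cite{BNP}, states that
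\[
\big|\E_{a,b}\,f_1(a)f_2(b)f_3(ab)-\E f_1\,\E f_2\,\E f_3\big|\leq D^{-1/2}\|f_1\|_2\|f_2\|_2\|f_3\|_2.
\]
Translating the third coordinate in the case of $E_2$, we get for all four players
\begin{equation}
\label{e_mix}
\|\mu-1\|_{\op}\leq D^{-1/2}.
\end{equation}
Given one coordinate of a random triple in $E_i$, each of the other two is uniform. By Cauchy--Schwarz it follows that
\begin{equation}
\label{e_young}
\langle\mu,|f_1\otimes f_2\otimes f_3|\rangle\leq\|f_1\|_1\|f_2\|_2\|f_3\|_2,
\end{equation}
and the same holds with the $L^1$ norm on either of the other factors.

\begin{defi}
Put $\eta=10D^{-1/16}$. A \emph{model} of a set $A\subseteq E_i$ is a function $F:G^3\to\mathbb{R}$ with $\|F\|_2\leq1$ and $\|\mu_A-F\|_{\op}\leq\eta$.
\end{defi}

Unlike the usual dense models, these need not take values in $[0,1]$. This lets us obtain an error polynomially small in $D$ from second moments alone.

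\begin{lem}
\label{l_model}
Every $A\subseteq E_i$ has a model.
\end{lem}
\begin{proof}
Let $\Psi$ be the convex hull of the products $f_1\otimes f_2\otimes f_3$ with all $\|f_t\|_2\leq1$. By the minimax theorem,
\[
\min_{\|F\|_2\leq1}\|\mu_A-F\|_{\op}
=\max_{\psi\in\Psi}\ \min_{\|F\|_2\leq1}\langle\mu_A-F,\psi\rangle
=\max_{\psi\in\Psi}\big(\langle\mu_A,\psi\rangle-\|\psi\|_2\big).
\]
Since $0\leq\mu_A\leq\mu$, it is enough to prove that $\langle\mu,|\psi|\rangle\leq\|\psi\|_2+\eta$ for all $\psi\in\Psi$.

Write $\psi=\sum_jc_j\,f_{j1}\otimes f_{j2}\otimes f_{j3}$, where $c_j\geq0$, $\sum_jc_j=1$ and $\|f_{jt}\|_2\leq1$. Let $K=D^{1/8}$, and for $t=1,2,3$ put
\[
w_t=\sum_jc_jf_{jt}^2,\qquad X_t=\{a\in G: w_t(a)\leq K\}.
\]
As $\E w_t\leq1$, the complement of $X_t$ has measure at most $1/K$. We truncate twice:
\[
f'_{jt}=f_{jt}\cdot1_{X_t},\qquad f''_{jt}=f'_{jt}\cdot1_{\{|f_{jt}|\leq K\}}.
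\]
Let $\psi'$ and $\psi''$ be formed from these functions as $\psi$ is formed from the $f_{jt}$. We need three estimates.

First, $\|f_{jt}-f'_{jt}\|_1\leq K^{-1/2}$ by Cauchy--Schwarz, and $|f'_{jt}-f''_{jt}|\leq 1_{X_t}f_{jt}^2/K$ pointwise. Hence $\|f_{jt}-f''_{jt}\|_1\leq2K^{-1/2}$. Changing one factor at a time and using \eqref{e_young}, we obtain
\begin{equation}
\label{e_one}
\langle\mu,|\psi-\psi''|\rangle\leq6K^{-1/2}.
\end{equation}

Second, $\psi'=\psi\cdot1_{X_1\times X_2\times X_3}$, so $\|\psi'\|_2\leq\|\psi\|_2$. Changing one factor at a time expresses $\psi'-\psi''$ as a sum of three functions. In the $t$-th of them, each product has $f'_{jt}-f''_{jt}$ in position $t$, and its other two factors have $L^2$ norm at most $1$. When coordinate $t$ is fixed to $a$, the $L^2$ norm of this function in the other two coordinates is at most
\[
\sum_jc_j|f'_{jt}(a)-f''_{jt}(a)|\leq 1_{X_t}(a)\,w_t(a)/K.
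\]
The mean square of the right side is at most $K\,\E w_t/K^2\leq1/K$. Therefore
\begin{equation}
\label{e_two}
\|\psi''\|_2\leq\|\psi\|_2+3K^{-1/2}.
\end{equation}

Third, $(\psi'')^2$ is a convex combination of products whose factors $f''_{jt}f''_{kt}$ have $L^2$ norm at most $K$. So \eqref{e_mix} gives $\langle\mu-1,(\psi'')^2\rangle\leq D^{-1/2}K^3=1/K$, and
\begin{equation}
\label{e_three}
\langle\mu,|\psi''|\rangle\leq\langle\mu,(\psi'')^2\rangle^{1/2}\leq\|\psi''\|_2+K^{-1/2}.
\end{equation}
Together, \eqref{e_one}, \eqref{e_two} and \eqref{e_three} give $\langle\mu,|\psi|\rangle\leq\|\psi\|_2+10K^{-1/2}=\|\psi\|_2+\eta$.
\end{proof}

For functions $F_1,\dots,F_4$ on $G^3$ define
\[
\Lambda(F_1,\dots,F_4)=\E\,F_1(x,y,u)\,F_2(u,z,q)\,F_3(y,z,v)\,F_4(x,v,q),
\]
where the six elements are independent and uniform in $G$.

\begin{lem}
\label{l_count}
For each $i$ we have $|\Lambda(F_1,\dots,F_4)|\leq\|F_i\|_{\op}\prod_{j\neq i}\|F_j\|_2$.
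\end{lem}
\begin{proof}
Any two players share exactly one name, so by symmetry we may take $i=1$. Put $h_2(z,q)=\|F_2(\cdot,z,q)\|_2$, $h_3(z,v)=\|F_3(\cdot,z,v)\|_2$ and $h_4(v,q)=\|F_4(\cdot,v,q)\|_2$. For fixed $z,v,q$, the average over $x,y,u$ has absolute value at most $\|F_1\|_{\op}\,h_2(z,q)h_3(z,v)h_4(v,q)$. Applying Cauchy--Schwarz in $z$ and then in $(v,q)$ gives
\[
\E\,h_2h_3h_4\leq\E_{v,q}\,\|h_2(\cdot,q)\|_2\,\|h_3(\cdot,v)\|_2\,h_4(v,q)\leq\|h_2\|_2\|h_3\|_2\|h_4\|_2.
\]
Finally $\|h_j\|_2=\|F_j\|_2$.
\end{proof}

\begin{lem}
\label{l_game}
Every protocol has at least $D^{1/16}/160$ leaves.
\end{lem}
\begin{proof}
Fix a model $F_A$ for every subset $A$ of every $E_i$. Give a box $B$ the weight $W(B)=\Lambda(F_{B_1},\dots,F_{B_4})$. Two models of one set differ by at most $2\eta$ in $\|\cdot\|_{\op}$. So by Lemma \ref{l_count}, any other choice of the four models gives a value within $8\eta$ of $W(B)$.

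By \eqref{e_mix} the constant $1$ is a model of $E_i$. Hence the root has weight at least $1-8\eta$.

Suppose that $B$ has children $B'$ and $B''$, obtained by partitioning $B_i$. Then $\mu_{B_i}=\mu_{B'_i}+\mu_{B''_i}$, so $\|F_{B_i}-F_{B'_i}-F_{B''_i}\|_{\op}\leq3\eta$. Lemma \ref{l_count} gives
\[
W(B)\leq W(B')+W(B'')+3\eta.
\]

Suppose that $B$ is separated by $i$, $j$ and $X$. Multiply $F_{B_i}$ by $1_X$ and $F_{B_j}$ by $1_{G\setminus X}$, in the shared coordinate. These multiplications fix $\mu_{B_i}$ and $\mu_{B_j}$ respectively and increase neither $\|\cdot\|_2$ nor $\|\cdot\|_{\op}$, so the results are again models. With these models $\Lambda$ vanishes. Hence $W(B)\leq8\eta$.

For a protocol with $\ell$ leaves we conclude that $1-8\eta\leq3\eta(\ell-1)+8\eta\ell$. Thus $1\leq16\eta\ell$.
\end{proof}

\begin{thm}
\label{t_group}
Let $G$ be a nontrivial finite group whose nontrivial complex representations have dimension at least $D$. Encode its elements injectively by bit strings of one length, and let $M$ be any circuit that maps the codes of $a$ and $b$ to the code of $ab$. Then every $R^*$-refutation of $\Assoc(M)$ has size at least $D^{1/16}/640$.
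\end{thm}
\begin{proof}
Let $\Phi_i$ consist of the clauses of call $i$, and add the miter to $\Phi_2$. A triple in $E_i$ determines a \emph{private assignment} of player $i$: give the three named blocks the codes of the three elements, and evaluate the gates. Player $2$ also sets $e_j=p_j\oplus q_j$ for every $j$. The private assignment satisfies $\Phi_i$. For the long clause this holds because player $2$ has $p=uz$ and $q=uzg\neq p$.

A variable that is assigned by two players is a bit of their shared block. For each variable choose one player who assigns it as its \emph{owner}.

A refutation of size $S$ gives a decision tree with at most $S$ leaves. Label its root by $(E_1,\dots,E_4)$. At each query, partition the owner's component according to the private value of the queried variable.

Consider a leaf with box $B$ and falsified clause $L\in\Phi_i$. Each literal of $L$ is false throughout the component of its owner. On the other hand, every triple in $B_i$ makes some literal of $L$ true. If $L$ is the long clause, all its variables are owned by player $2$, so $B_2$ is empty and $B$ is separated.

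Otherwise $L$ has at most four literals. Partition $B_i$ according to the first true literal. On a nonempty part, this literal must be owned by another player $j$. It is then a bit of the block shared by $i$ and $j$, and it takes one value on the part and the opposite value on $B_j$. So the resulting box is separated.

We have built a protocol with at most $4S$ leaves, and Lemma \ref{l_game} applies.
\end{proof}

We apply the theorem to $SL_2(\F)$ for a finite field $\F$, where it is classical that one may take $D\geq(|\F|-1)/2$. Indeed, the conjugates of the upper unitriangular subgroup generate the group, so a nontrivial representation contains a nontrivial character of that subgroup. Conjugation by diagonal matrices then produces at least $(|\F|-1)/2$ distinct characters.

\begin{cor}
For every circuit $M$ that multiplies $n\times n$ matrices over $\F_2$, the $R^*$-refutations of $\Assoc(M)$ have size $\Omega(2^{n/32})$.
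\end{cor}
\begin{proof}
The invertible matrices contain a copy of $SL_2(\F)$ with $|\F|=2^{\lfloor n/2\rfloor}$.
\end{proof}

The next consequence concerns commutative arithmetic, and can be compared directly with Theorem \ref{t_int}. Let $J$ be the identity
\[
(x_1y_{11}+x_2y_{21})z_1+(x_1y_{12}+x_2y_{22})z_2
=x_1(y_{11}z_1+y_{12}z_2)+x_2(y_{21}z_1+y_{22}z_2).
\]

\begin{cor}
\label{c_field}
Over the $n$-bit natural numbers there are polynomial size adders and multipliers for which $\Id(J)$ has $R^*$-refutations of size $n^{O(1)}$. Over a finite field $\F$, for every injective encoding of the elements by bit strings of one length and all circuits for addition and multiplication, the $R^*$-refutations of $\Id(J)$ have size $\Omega(|\F|^{1/16})$.
\end{cor}
\begin{proof}
The first statement is a case of Theorem \ref{t_int}. For the second, build the schoolbook multiplier $M$ for $2\times2$ matrices from eight copies of the given multiplier and four of the adder. For each of the four matrix entries, $\Assoc(M)$ contains a copy of $\Id(J)$, except that the long clause of the copy runs over the bits of that entry only.

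Take $G=SL_2(\F)$, with private assignments and owners as in the proof of Theorem \ref{t_group}. Partition $E_2$ into four sets according to the first entry in which $uz$ and $uzg$ differ. On each set, player $2$ satisfies the long clause for that entry. The same proof therefore turns a refutation of $\Id(J)$ of size $S$ into a continuation of the protocol with at most $4S$ leaves. The whole protocol has at most $16S$ leaves, and Lemma \ref{l_game} gives the bound.
\end{proof}

This bound is optimal up to the constant in the exponent. With the usual encodings and circuits, querying all eight inputs and then evaluating the gates gives an $R^*$-refutation of size $|\F|^{O(1)}$. So no choice of circuits improves on exhaustive search by more than a fixed power. In contrast, for schoolbook arithmetic modulo an $n$-bit prime, Cook's theorem gives $ER$-refutations of size $n^{O(1)}$.

\section{General Operations}
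\label{s_gen}

The proof of Lemma \ref{l_game} adds up errors over a tree, and it does not give a comparable size bound for dag-like refutations. For these we show that a general collapse for associativity would give feasible interpolation for $ER$. The argument adapts that of Kraj\'{\i}\v{c}ek and Pudl\'ak \cite{KP}.

We use the interpolation theorem for resolution \cite{Kra97,Pud97}. Suppose that $\Phi'$ and $\Phi''$ share only the $n$ variables $b$, and that their union has an $R$-refutation of size $S$. Then a circuit of size $(S+n)^{O(1)}$ separates the values of $b$ for which $\Phi'$ is satisfiable from those for which $\Phi''$ is.

\begin{prop}
\label{p_dag}
Let $U(a,b)$ and $V(b,c)$ be polynomial size circuits on $n$-bit strings such that $U(a,b)\wedge V(b,c)$ has polynomial size $ER$-refutations. Then there is an operation on $(n+3)$-bit strings with the following properties.
\begin{enumerate}[(i)]
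\item It has polynomial size circuits whose associativity has polynomial size $ER$-proofs.
\item If $M$ is any circuit for it and $\Assoc(M)$ has an $R$-refutation of size $S$, then a circuit of size $(S+n)^{O(1)}$ separates $\{b:\exists a\,U(a,b)\}$ from $\{b:\exists c\,V(b,c)\}$.
\end{enumerate}
\end{prop}
\begin{proof}
Regard an element as a three-bit tag followed by an $n$-bit string. Define
\[
(1,a)\cdot(2,b)=(4,b)\ \text{ if }U(a,b),\qquad (4,b)\cdot(3,c)=(5,0)\ \text{ if }V(b,c),
\]
and let all other products be $(0,0)$. Every product has tag $0$, $4$ or $5$, so $x(yz)=(0,0)$ always. If $(xy)z\neq(0,0)$, then $x=(1,a)$, $y=(2,b)$ and $z=(3,c)$, where both $U(a,b)$ and $V(b,c)$ hold. This case analysis and the given refutations prove (i).

For (ii), make the substitution
\[
x=(1,a),\quad y=(2,b),\quad z=(3,c),\quad u=(4,b),\quad v=q=(0,0),\quad p=(5,0),
\]
and set the $e_i$ so that the miter is satisfied. Let $\Phi'$ consist of calls $1$ and $4$, and $\Phi''$ of calls $2$ and $3$. They share only the variables $b$. The first is satisfiable whenever $\exists a\,U(a,b)$, and the second whenever $\exists c\,V(b,c)$. Now apply interpolation.
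\end{proof}

Kraj\'{\i}\v{c}ek and Pudl\'ak \cite{KP} construct such $U$ and $V$ whose two sets cannot be separated by polynomial size circuits, provided that RSA is secure against polynomial size circuits. Under this assumption, then, there is a provably associative operation for which no choice of circuits gives polynomial size resolution proofs of associativity. It remains open to prove such a bound without assumptions, for example for the identity $J$ over large prime fields.

\begin{thebibliography}{99}

\bibitem{BNP}
L.~Babai, N.~Nikolov and L.~Pyber.
\newblock Product growth and mixing in finite groups.
\newblock In {\em Proc. 19th SODA}, pages 248--257, 2008.

\bibitem{BL}
P.~Beame and V.~Liew.
\newblock Toward verifying nonlinear integer arithmetic.
\newblock {\em J. ACM}, 66(3), 2019.

\bibitem{Buss}
S.~R. Buss.
\newblock Polynomial size proofs of the propositional pigeonhole principle.
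\newblock {\em J. Symbolic Logic}, 52(4):916--927, 1987.

\bibitem{Cook}
S.~A. Cook.
\newblock Feasibly constructive proofs and the propositional calculus.
\newblock In {\em Proc. 7th STOC}, pages 83--97, 1975.

\bibitem{Gow08}
W.~T. Gowers.
\newblock Quasirandom groups.
\newblock {\em Combin. Probab. Comput.}, 17(3):363--387, 2008.

\bibitem{Gow10}
W.~T. Gowers.
\newblock Decompositions, approximate structure, transference, and the Hahn--Banach theorem.
\newblock {\em Bull. London Math. Soc.}, 42(4):573--606, 2010.

\bibitem{HKC}
C.~Hofstadler, D.~Kaufmann and C.~Chen.
\newblock Avoiding big integers: parallel multimodular algebraic verification of arithmetic circuits.
\newblock arXiv:2603.09501, 2026.

\bibitem{KW}
M.~Karchmer and A.~Wigderson.
\newblock Monotone circuits for connectivity require super-logarithmic depth.
\newblock {\em SIAM J. Discrete Math.}, 3(2):255--265, 1990.

\bibitem{Kra95}
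J.~Kraj\'{\i}\v{c}ek.
\newblock {\em Bounded Arithmetic, Propositional Logic, and Complexity Theory}.
\newblock Cambridge University Press, 1995.

\bibitem{Kra97}
J.~Kraj\'{\i}\v{c}ek.
\newblock Interpolation theorems, lower bounds for proof systems, and independence results for bounded arithmetic.
\newblock {\em J. Symbolic Logic}, 62(2):457--486, 1997.

\bibitem{Kra04}
J.~Kraj\'{\i}\v{c}ek.
\newblock Implicit proofs.
\newblock {\em J. Symbolic Logic}, 69(2):387--397, 2004.

\bibitem{KP}
J.~Kraj\'{\i}\v{c}ek and P.~Pudl\'ak.
\newblock Some consequences of cryptographical conjectures for $S^1_2$ and $EF$.
\newblock {\em Inform. and Comput.}, 140(1):82--94, 1998.

\bibitem{Liew}
V.~Liew.
\newblock Associativity of multiplication is hard for resolution.
\newblock arXiv:2610.08988, 2026.

\bibitem{Pud97}
P.~Pudl\'ak.
\newblock Lower bounds for resolution and cutting plane proofs and monotone computations.
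\newblock {\em J. Symbolic Logic}, 62(3):981--998, 1997.

\bibitem{PT}
P.~Pudl\'ak and N.~Thapen.
\newblock Quantified propositional calculi and narrow implicit proofs.
\newblock arXiv:2606.10535, 2026.

\bibitem{RTTV}
O.~Reingold, L.~Trevisan, M.~Tulsiani and S.~Vadhan.
\newblock Dense subsets of pseudorandom sets.
\newblock In {\em Proc. 49th FOCS}, pages 76--85, 2008.

\bibitem{Wang}
Z.~C. Wang.
\newblock Implicit resolution.
\newblock {\em Log. Methods Comput. Sci.}, 9(4:7):1--10, 2013.

\end{thebibliography}

\end{document}
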